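# A sharp average-case threshold for convex graph sparse coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph regularized sparse coding represents many signals jointly, adding a graph Laplacian penalty to the $\ell_1$ objective. Its existing recovery guarantees are worst-case, and leave open whether the graph allows denser codes to be recovered than per-signal Basis Pursuit (BP) does. We answer this question for bounded codes with a linear number of non-zeros. The geometry of the ensemble is arbitrary subject to a subexponential covering number, and the atoms are assigned to it in random order and with random signs. Above the noiseless BP threshold of any sequence of dictionaries, the convex program has a non-vanishing error along a subsequence of sizes. This holds simultaneously for all non-negative graph weights, including weights chosen with knowledge of the true codes. Below the same threshold, for well-conditioned dictionaries and densely sampled ensembles of subexponential size, a nearest neighbor graph built from the noisy data gives a vanishing error at any fixed level of Gaussian noise. For Gaussian dictionaries, the boundary is exactly the Donoho–Tanner curve. Finally, for Gaussian dictionaries and noiseless, row-sparse ensembles with gradually changing supports, we show that a greedy use of the graph can cross this boundary.

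*Keywords:* Sparse representations; Graph sparse coding; Average-case analysis; Phase transition; Basis pursuit

## 1. Introduction

In the sparse representation model, a signal $\mathbf y\in\mathbb R^N$ is written as $\mathbf y=\mathbf D\mathbf x$, where the columns $\mathbf d_a$ of the dictionary $\mathbf D\in\mathbb R^{N\times K}$ are called atoms and $\mathbf x$ has few non-zeros. The standard convex method for finding $\mathbf x$ is Basis Pursuit (BP) [1],

$$\min_{\mathbf u}\|\mathbf u\|_1\quad\text{s.t.}\quad \mathbf D\mathbf u=\mathbf y. \tag{1}$$

On typical signals, BP tolerates many more non-zeros than worst-case coherence bounds predict [2]. For Gaussian dictionaries, its range ends abruptly at the Donoho–Tanner curve [3,4].

Signals often arrive as an ensemble lying near a low-dimensional manifold. Graph regularized sparse coding (GRSC) describes this manifold by a graph and penalizes differences between the codes of adjacent signals. It has been applied to classification, clustering and denoising [5–7]. Yankelevsky and Elad [8] initiated its theoretical study and asked when joint coding is provably better than separate coding. They obtained worst-case guarantees whose sparsity conditions may be relaxed by the graph, and posed an average-case analysis as an open direction.

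Earlier work on joint recovery suggests that such an analysis could go either way. Sums of row norms do not improve on BP in the worst case [9], yet row-wise methods do gain on sufficiently diverse ensembles [10–12]. Limitations of convex penalties are also known for combinations of norms under generic measurements [13], and for the estimation of one vector under a Gaussian design [14]. These results do not cover GRSC, where one dictionary, possibly deterministic, is shared by all signals and the penalty itself depends on the data.

In this work we determine the average-case threshold of convex GRSC. We consider ensembles of bounded codes with subexponential covering numbers, whose atoms are randomly permuted and signed. Our results are as follows.

- **No graph extends the range of BP.** For every dictionary, we bound the error of GRSC from below by a quantity that involves a single signal. The bound holds for all non-negative weights at once (Theorem 3).
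- **Within that range, the graph removes the noise.** For well-conditioned dictionaries and dense samples of subexponential size, a graph computed from the noisy data gives a vanishing error at any fixed Gaussian noise level. Thus, at linear sparsity, the threshold of noisy GRSC equals that of noiseless BP (Theorem 5).
- **The limit is specific to the objective.** There are noiseless ensembles over Gaussian dictionaries on which convex GRSC fails for every graph, while a polynomial-time graph pursuit is exact (Theorem 7 and Section 6).

To our knowledge, this is the first sharp recovery threshold for GRSC.

Section 2 sets up the model. Section 3 presents the lower bound, and Section 4 derives the threshold. Section 5 analyzes the greedy pursuit, Section 6 gives an example, and Section 7 concludes.

## 2. The graph regularized model

Let $\mathbf Y=\mathbf D\mathbf X+\mathbf E$, where $\mathbf X\in\mathbb R^{K\times M}$ has columns $\mathbf x_i$ and $\mathbf E$ is noise. Given symmetric weights $w_{ij}\ge0$ with Laplacian $\mathbf L$, convex GRSC [5], [8, Eq. (6)] solves

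$$\min_{\mathbf U}\ \|\mathbf Y-\mathbf D\mathbf U\|_F^2+\beta\,Tr(\mathbf U\mathbf L\mathbf U^T)+\gamma\|\mathbf U\|_1 . \tag{2}$$

Here $\beta\ge0$, $\gamma>0$, $\|\mathbf U\|_1=\sum_i\|\mathbf u_i\|_1$, and $Tr(\mathbf U\mathbf L\mathbf U^T)=\frac12\sum_{i,j}w_{ij}\|\mathbf u_i-\mathbf u_j\|_2^2$. Our lower bound applies to a wider family.

**Definition 1.** A *graph program* minimizes an objective

$$\gamma\|\mathbf U\|_1+\Psi\big(\mathbf D\mathbf U,\ (\|\mathbf u_i-\mathbf u_j\|_2)_{i,j}\big), \tag{3}$$

where $\gamma>0$, and $\Psi$ takes values in $(-\infty,\infty]$ and is non-decreasing in each pairwise distance. A *solution* is any local minimizer with a finite objective value.

This family includes (2), its constrained versions, arbitrary data fidelity terms, and convex or non-convex increasing penalties on the Euclidean edge lengths.

### 2.1. An average-case model for ensembles

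Drawing the codes independently would destroy the manifold structure. We therefore fix an arbitrary *template* $\mathbf X^\circ\in\mathbb R^{K\times M}$ and set

$$\mathbf X=\boldsymbol\Pi\mathbf X^\circ, \tag{4}$$

where $\boldsymbol\Pi$ is a uniformly random signed permutation matrix. Each code then has a uniformly random support and random signs, as in the classical average-case model [2]. Meanwhile, the distances between codes and the column and row sparsities are those of the template. For a Gaussian dictionary the randomization is immaterial, since $\mathbf D\boldsymbol\Pi$ has the same law as $\mathbf D$.

Throughout, template entries are bounded in magnitude by some $R\ge1$. We write $\boldsymbol\sigma_s$ for a uniformly random vector in $\{0,\pm1\}^K$ with $s$ non-zeros. The norm $\|\mathbf z\|_{(s)}$ is the sum of the $s$ largest magnitudes in $\mathbf z$, so that

$$\|\mathbf z\|_{(s)}=\max\{\langle\mathbf w,\mathbf z\rangle:\|\mathbf w\|_\infty\le1,\ \|\mathbf w\|_1\le s\}\le\min\{\|\mathbf z\|_1,\sqrt s\|\mathbf z\|_2\}. \tag{5}$$

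## 3. A limit on the accuracy of the GRSC solution

We first quantify the failure of $\ell_1$ minimization on one signal. For $\boldsymbol\sigma\in\{0,\pm1\}^K$ with support $S$, let

$$\Lambda_{\boldsymbol\sigma}(\mathbf v)=\langle\boldsymbol\sigma,\mathbf v\rangle-\|\mathbf v_{S^c}\|_1=\sum_a\big(2(\sigma_av_a)_+-|v_a|\big).$$

When $\|\mathbf v\|_\infty\le1$, this equals $\|\boldsymbol\sigma\|_1-\|\boldsymbol\sigma-\mathbf v\|_1$.

**Definition 2.** Let $G(\boldsymbol\sigma)=\max\{\Lambda_{\boldsymbol\sigma}(\mathbf v):\mathbf D\mathbf v=0,\ \|\mathbf v\|_\infty\le1\}$. The *defect* of $\mathbf D$ at cardinality $s$ is

$$\kappa(s)=\frac1s\,\mathbb E\,G(\boldsymbol\sigma_s)\in[0,1].$$

The defect is the average fraction of the $\ell_1$ norm that can be saved by changing each coefficient by at most one while keeping the signal fixed. It involves neither an ensemble nor a graph.

**Theorem 3** *(Lower bound for all graphs).* *Let $\mathbf D$ be any dictionary with $\kappa=\kappa(s)>0$, and put $\epsilon=\kappa^3/2048$. Assume that:*

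1. *every template column has at least $s$ entries of magnitude at least $1$;*
2. *there are $n$ template columns such that every column is within $\epsilon s$ of one of them in the norm $\|\cdot\|_{(s)}$.*

*Then, with probability at least $1-3n^2\exp(-\epsilon^2s/(16R^2))$ over $\boldsymbol\Pi$, every solution $\hat{\mathbf X}$ of every graph program satisfies*

$$\#\big\{i:\ \|\hat{\mathbf x}_i-\mathbf x_i\|_{(s)}>\epsilon s\big\}\ \ge\ \frac{\kappa^2}{20}M. \tag{6}$$

The proofs for this section and the next are given in Appendix A.

The event in the theorem does not depend on the program. Hence the graph and the parameters may be computed from the data, learned together with the codes, or supplied by an oracle that knows $\mathbf X$. The noise is arbitrary and may be zero. By (5), the conclusion bounds both the $\ell_1$ and the $\ell_2$ errors.

One may always take $n=M$, but for manifold data $n$ is bounded independently of $M$. If the columns are values of a $\lambda\sqrt s$-Lipschitz map from $[0,1]^d$ to Euclidean space, subdividing the cube gives $n\le(1+\lambda\sqrt d/\epsilon)^d$. No amount of further sampling then removes the error.

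The proof uses the classical fact that a contraction, applied to every code, cannot increase a graph energy. Its main step is to construct one contraction of $\mathbb R^K$ that preserves $\mathbf D\mathbf u$ and lowers the $\ell_1$ norm near every code of the ensemble.

## 4. When is together better? A sharp threshold

### 4.1. The threshold for general dictionaries

Consider a sequence of dictionaries and templates with $K\to\infty$ and $R$ fixed.

**Definition 4.** Let $e(s)=\mathbb E\max\|\hat{\mathbf x}-\boldsymbol\sigma_s\|_1$, the maximum being over all minimizers of (1) with $\mathbf y=\mathbf D\boldsymbol\sigma_s$. The *BP threshold* of the sequence is

$$\rho_{BP}=\sup\{\rho\in[0,1]:\ e(\lfloor\rho K\rfloor)=o(K)\}.$$

Let $n(\xi)$ be the least number of template columns such that every column is within Euclidean distance $\xi\sqrt K$ of one of them. We call the dictionaries *$b$-conditioned* if $N\le K$, all $N$ singular values lie in $[1/b,b]$, and all atoms have norm at least $1/b$.

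Write $i\to j$ if $\mathbf y_j$ is among the $k$ nearest neighbors of $\mathbf y_i$, with $j\ne i$ and ties broken arbitrarily. The *$k$-nearest neighbor graph* has weights $w_{ij}=1_{i\to j}+1_{j\to i}$.

**Theorem 5** *(Threshold of convex GRSC).* *Let $\mathbf X$ follow the model (4).*

*(i) Let $\rho<\rho_{BP}$, and let every code have at most $\rho K$ non-zeros. Assume that the dictionaries are $b$-conditioned for a fixed $b$, that $\log M=o(K)$, and that $n(\xi)=o(M)$ for every $\xi>0$. Let $\mathbf E$ be independent of $\boldsymbol\Pi$, with i.i.d. $\mathcal N(0,\nu^2)$ entries and $\nu\ge0$ fixed. Fix $\gamma>0$, and solve (2) with $\beta=1$ and the $k$-nearest neighbor graph of $\mathbf Y$, where $k=\lceil5b^2(1+\nu^2)/\gamma^2\rceil$. Then, with probability tending to one, every minimizer satisfies*

$$\frac{\|\hat{\mathbf X}-\mathbf X\|_1}{KM}\le\frac{48\,b^2\gamma}{\rho_{BP}-\rho}. \tag{7}$$

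*(ii) Let $\rho_{BP}<\rho\le1$, and let every code have at least $\rho K$ entries of magnitude at least $1$. Assume that $\log n(\xi)=o(K)$ for every $\xi>0$. Then there are $c>0$ and a subsequence of sizes, depending only on $\rho$ and the dictionaries, along which the following holds with probability tending to one: every solution of every graph program satisfies*

$$\frac{\|\hat{\mathbf X}-\mathbf X\|_1}{KM}\ge c. \tag{8}$$

Letting $\gamma\to0$ slowly in part (i) makes the error vanish. The sparsity assumptions of the two parts are complementary when the codes have a common cardinality and their non-zero magnitudes lie in $[1,R]$. A subsequence is needed in part (ii) because a general sequence may alternate between good and bad dictionaries.

For $\nu>0$, part (i) is out of reach for any decoder that sees one signal at a time. Suppose such a decoder is told all of $\mathbf x_i$ except the sign of one entry with magnitude in $[1,R]$. It must then distinguish two Gaussians whose means are at most $2Rb$ apart. Its expected error on that entry is at least $\mathbb P(g>Rb/\nu)$, where $g$ is standard normal.

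Joint coding thus eliminates an error that separate coding cannot avoid, but the admissible density of non-zeros stays the same.

### 4.2. Gaussian dictionaries

For Gaussian dictionaries the threshold is explicit. The Donoho–Tanner curve is described by the increasing bijection of $[0,1]$ given by [15]

$$\psi(\rho)=\inf_{t\ge0}\big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\big\}.$$

**Corollary 6** *(Gaussian phase transition).* *Let $\mathbf D$ have i.i.d. $\mathcal N(0,1/N)$ entries, with $N/K\to\delta\in(0,1)$. Almost surely, the dictionaries are eventually $b$-conditioned for some $b=b(\delta)$, their threshold is $\rho_{BP}=\psi^{-1}(\delta)$, and Theorem 5(ii) holds along the entire sequence.*

### 4.3. Comparison with the worst-case guarantees

The sparsity condition of [8, Theorem 7] can improve with the quantity $\beta(M-\eta)L_{\min}$, where $\eta$ is the row sparsity and $L_{\min}$ is the smallest weight. This is consistent with Theorem 3.

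The entrywise error bound in that theorem is at least $\beta\epsilon_G\sqrt{\Delta_{\max}}$, where $\epsilon_G^2=Tr(\mathbf X\mathbf L\mathbf X^T)$ and $\Delta_{\max}\ge(M-\eta)L_{\min}$ is the largest degree. By [8, Lemma 10], $\epsilon_G^2\ge(M-\eta)L_{\min}\|\mathbf X\|_F^2$. The error bound is therefore at least $\beta(M-\eta)L_{\min}\|\mathbf X\|_F$. Once the graph enlarges the sparsity range by a fixed factor, the guaranteed error is no longer small relative to the codes.

## 5. A pursuit algorithm that crosses the threshold

Theorem 3 leaves room for methods that use the graph in other ways. We show that the row sparsity $\eta$ of [8] is useful to such a method, provided that supports change gradually along edges.

For each vertex $i$ of a connected graph, let $I$ consist of the first $2\eta$ vertices of a breadth-first search from $i$. We apply rank-aware OMP [16] to the submatrix $\mathbf Y_I$:

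1. Start with $B=\emptyset$.
2. Project the columns of $\mathbf Y_I$ onto the orthogonal complement of the span of $\mathbf D_B$, and let $V$ be the span of the results.
3. If $V\neq\{0\}$, add to $B$ an atom whose projection onto $V$ has the largest norm, and return to step 2. Otherwise, output the least-squares code of $\mathbf y_i$ on $B$.

**Theorem 7** *(Exact recovery by local rank-aware pursuit).* *Let $\mathbf X$ be fixed, with at most $\eta$ non-zeros per row, where $\eta$ is an integer in $[1,M/2]$. Suppose a connected graph is given in which $|supp(\mathbf x_i)\setminus supp(\mathbf x_j)|\le t$ for all adjacent $i,j$, where $t\ge1$. Let $\mathbf D$ have i.i.d. $\mathcal N(0,1/N)$ entries and let $\mathbf Y=\mathbf D\mathbf X$. If*

$$N\ge64\,t\,\big(\eta+\log(2K^3M)\big), \tag{9}$$

*then the algorithm recovers $\mathbf X$ exactly with probability at least $1-1/K$.*

The proof, in Appendix B, follows Blanchard and Davies [17] and the decoupling argument of Tropp and Gilbert [18]. The added observation is that the turnover of supports forces the required rank, so the coefficients need not be in general position. Unlike recursive methods [19], the algorithm needs no initial support estimate.

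## 6. An example

Let $K=M^2$ and $0<\rho<1/10$. With $\mathrm{dist}$ denoting cyclic distance modulo $K$, consider the template

$$\mathbf X^\circ_{ai}=\Big(2-\frac{\mathrm{dist}(a,iM)}{\rho K}\Big)_+ .$$

Its columns sample a closed curve, and each has at least $\rho K$ entries in $[1,2]$. On the cycle graph, Theorem 7 applies for large $M$ with $t=M$ and $\eta\le4\rho M+1$. The right-hand side of (9) is then at most $(256\rho+o(1))K$.

Take a Gaussian dictionary with $N/K\to\delta$, where

$$256\rho<\delta<\psi(\rho).$$

With probability tending to one, the pursuit is exact on the noiseless data, while by Corollary 6 every graph program has a non-vanishing error. Since $\psi(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$ [4], the interval is non-empty for small $\rho$, and the ratio of its endpoints is unbounded.

## 7. Conclusions

Under the assumptions of Theorem 5, convex GRSC on noisy data has the same threshold as BP on a single clean signal. A nearest neighbor graph attains this threshold, and no choice of non-negative weights exceeds it. Recovering denser codes requires an objective outside the family (3), or a different algorithm such as that of Section 5.

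Several questions remain. Our lower bound does not cover the $\ell_{0,\infty}$ formulation of [8], signed weights, or non-Euclidean edge penalties. The matching upper bound is proved only for linear sparsity. We also do not know whether the covering assumption can be dropped when the graph is built from the data.

## Appendix A. Proofs of the main theorems

We use the Azuma–Hoeffding inequality in the following form [20]. If the increments of a martingale lie, conditionally, in intervals of lengths $c_j$, then each tail at distance $t$ has probability at most $\exp(-2t^2/\sum_jc_j^2)$.

### A.1. The lower bound

**Lemma 8.** *(a) With $\kappa=\kappa(s)$, we have $\mathbb P(G(\boldsymbol\sigma_s)<\kappa s/2)\le\exp(-\kappa^2s/32)$.*

*(b) Fix $\boldsymbol\sigma\in\{0,\pm1\}^K$ with $s$ non-zeros and $\mathbf z\in[-R,R]^K$. Condition on $\boldsymbol\Pi\boldsymbol\sigma=\boldsymbol\sigma'$, and fix $\mathbf v$ with $\langle\mathbf v,\boldsymbol\sigma'\rangle=s$. Then*

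$$\mathbb P\big(|\langle\mathbf v,\boldsymbol\Pi\mathbf z\rangle-\langle\boldsymbol\sigma,\mathbf z\rangle|>t\big)\le2\exp\Big(-\frac{t^2}{8R^2\|\mathbf v\|_2^2}\Big).$$

**Proof of Lemma 8.** (a) Changing one coordinate of $\boldsymbol\sigma$ changes $G$ by at most $2$. Draw the $s$ signed atoms one at a time. Given two possible outcomes of a draw, couple the later draws by transposing the two atoms involved. The final vectors differ in at most two coordinates. Each of the $s$ martingale increments therefore has range at most $4$, and the claim follows.

(b) Let $S,S'$ be the supports of $\boldsymbol\sigma,\boldsymbol\sigma'$. Conditionally, $\boldsymbol\Pi$ consists of independent uniform bijections $\pi:S'\to S$ and $\pi':S'^c\to S^c$, together with independent signs $\zeta_a$ for $a\notin S'$. Put $\bar v_a=\sigma'_av_a$ and $\bar z_a=\sigma_az_a$. Then

$$\langle\mathbf v,\boldsymbol\Pi\mathbf z\rangle=\sum_{a\in S'}\bar v_a\bar z_{\pi(a)}+\sum_{a\notin S'}\zeta_av_az_{\pi'(a)} .$$

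The mean is $\frac1s(\sum\bar v_a)(\sum\bar z_a)=\langle\boldsymbol\sigma,\mathbf z\rangle$.

Reveal the values $\pi(a)$ in order of decreasing $|\bar v_a|$. Up to a term determined by the past, the increment at $a$ is $(\bar v_a-\mu_a)\bar z_{\pi(a)}$, where $\mu_a$ is the average of the later $\bar v$'s (zero at the last step). Its range is at most $4R|v_a|$. Next reveal $\pi'$, which leaves the conditional mean unchanged, and then the signs, whose increments have range at most $2R|v_a|$. Azuma–Hoeffding gives the bound. □

**Proof of Theorem 3.** Put $\alpha=\kappa/2$ and $\theta=\alpha^2/256$, so that $\epsilon=\theta\alpha$. Let $\mathbf z_1,\dots,\mathbf z_n$ be the covering columns. Let $\boldsymbol\sigma^p$ be the sign pattern of $s$ largest-magnitude entries of $\mathbf z_p$, so that $\langle\boldsymbol\sigma^p,\mathbf z_p\rangle=\|\mathbf z_p\|_{(s)}$.

*Step 1: descent directions.* Suppose $G(\boldsymbol\Pi\boldsymbol\sigma^p)\ge\alpha s$. Choose a maximizer in Definition 2 by a rule that depends only on $\boldsymbol\Pi\boldsymbol\sigma^p$. Its inner product with $\boldsymbol\Pi\boldsymbol\sigma^p$ lies in $[\alpha s,s]$. Multiplying it by a factor in $[1,1/\alpha]$ gives $\mathbf v_p\in\ker\mathbf D$ with

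$$\langle\mathbf v_p,\boldsymbol\Pi\boldsymbol\sigma^p\rangle=s,\qquad\Lambda_{\boldsymbol\Pi\boldsymbol\sigma^p}(\mathbf v_p)\ge\alpha s,\qquad\|\mathbf v_p\|_\infty\le\frac1\alpha,\qquad\|\mathbf v_p\|_1\le\frac{2s}\alpha. \tag{A.1}$$

For the last bound, the $\ell_1$ mass of $\mathbf v_p$ is at most $s/\alpha$ on the support and at most $s$ off it. In particular, $\|\mathbf v_p\|_2^2\le2s/\alpha^2$.

By Lemma 8, outside an event of probability at most

$$ne^{-\kappa^2s/32}+2n^2e^{-\epsilon^2s/(16R^2)}\le3n^2e^{-\epsilon^2s/(16R^2)},$$

all the vectors $\mathbf v_p$ exist and

$$|\langle\mathbf v_p,\boldsymbol\Pi\mathbf z_l\rangle-\langle\boldsymbol\sigma^p,\mathbf z_l\rangle|\le\theta s\qquad\text{for all }p,l. \tag{A.2}$$

The rest of the proof is deterministic.

*Step 2: a contraction.* Let $\varphi(\mathbf u)=\max_p\langle\mathbf v_p,\mathbf u\rangle$. For $0<\tau\le\epsilon\alpha$, define

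$$T(\mathbf u)=\arg\min_{\mathbf w}\ \tfrac12\|\mathbf w-\mathbf u\|_2^2+\tau\varphi(\mathbf w).$$

As the proximal map of a convex function, $T$ is $1$-Lipschitz in the Euclidean norm [21]. Its optimality condition reads

$$T(\mathbf u)=\mathbf u-\tau\sum_p\lambda_p\mathbf v_p, \tag{A.3}$$

where $\boldsymbol\lambda$ is a probability vector supported on the *active* indices, namely those maximizing $\langle\mathbf v_p,T(\mathbf u)\rangle$. Hence, for every $\mathbf u$,

$$\mathbf D\,T(\mathbf u)=\mathbf D\mathbf u,\qquad\|T(\mathbf u)-\mathbf u\|_1\le2\tau s/\alpha. \tag{A.4}$$

*Step 3: descent near the ensemble.* We claim that

$$\|\mathbf u-\mathbf x_i\|_{(s)}\le\epsilon s\quad\Longrightarrow\quad\|T(\mathbf u)\|_1\le\|\mathbf u\|_1-\tau\alpha s/2. \tag{A.5}$$

Choose $l$ with $\|\mathbf u-\boldsymbol\Pi\mathbf z_l\|_{(s)}\le2\epsilon s$. By (A.1) and (A.3), $\|T(\mathbf u)-\boldsymbol\Pi\mathbf z_l\|_{(s)}\le3\epsilon s$. By (5) and (A.1), $|\langle\mathbf v_p,\mathbf w\rangle|\le(2/\alpha)\|\mathbf w\|_{(s)}$ for all $\mathbf w$. Together with (A.2), this gives

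$$|\langle\mathbf v_p,T(\mathbf u)\rangle-\langle\boldsymbol\sigma^p,\mathbf z_l\rangle|\le7\theta s\qquad\text{for all }p.$$

Let $p$ be active. Comparing it with the index $l$ yields

$$\langle\boldsymbol\sigma^p,\mathbf z_l\rangle\ge\|\mathbf z_l\|_{(s)}-14\theta s. \tag{A.6}$$

Let $S$ be the support of $\boldsymbol\sigma^p$, and let $B_1=\{a\in S:\sigma^p_a(\mathbf z_l)_a<3/4\}$. By assumption 1, at least $|B_1|$ entries of $\mathbf z_l$ outside $S\setminus B_1$ have magnitude at least $1$. Substituting them for the entries in $B_1$ shows that

$$\|\mathbf z_l\|_{(s)}\ge\langle\boldsymbol\sigma^p,\mathbf z_l\rangle+|B_1|/4.$$

Thus $|B_1|\le56\theta s$ by (A.6). Moreover, on the support of $\boldsymbol\Pi\boldsymbol\sigma^p$, at most $8\epsilon s\le8\theta s$ entries of $\mathbf u-\boldsymbol\Pi\mathbf z_l$ exceed $1/4$ in magnitude.

It follows that $(\boldsymbol\Pi\boldsymbol\sigma^p)_au_a\ge1/2$ on this support, apart from a set $B$ of at most $64\theta s$ coordinates. Since $\tau\|\mathbf v_p\|_\infty\le\epsilon<1/2$, subtracting $\tau\mathbf v_p$ changes no sign at the non-exceptional coordinates. Therefore

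$$\|\mathbf u-\tau\mathbf v_p\|_1-\|\mathbf u\|_1\le-\tau\Lambda_{\boldsymbol\Pi\boldsymbol\sigma^p}(\mathbf v_p)+\frac{2\tau|B|}\alpha\le-\tau s\Big(\alpha-\frac{128\theta}\alpha\Big)=-\frac{\tau\alpha s}2 .$$

This holds for every active $p$, so (A.3) and convexity prove (A.5).

*Step 4: comparison.* Let $\hat{\mathbf X}$ solve a graph program, and apply $T$ to each of its columns. The product $\mathbf D\hat{\mathbf X}$ is unchanged and no pairwise distance increases, so $\Psi$ does not increase. For small $\tau$, local minimality then implies that the total $\ell_1$ norm does not decrease.

Let $f$ be the fraction of columns counted in (6). By (A.4) and (A.5), $2f/\alpha\ge(1-f)\alpha/2$. Hence $f\ge\alpha^2/5=\kappa^2/20$. □

### A.2. The threshold

We need an auxiliary lemma connecting the defect with the error of BP. Define

$$\Gamma_{\boldsymbol\sigma}(\mathbf h)=\|\boldsymbol\sigma\|_1-\|\boldsymbol\sigma-\mathbf h\|_1=\sum_a\big(2\min\{1,(\sigma_ah_a)_+\}-|h_a|\big).$$

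**Lemma 9.** *Let $0\le\rho<\rho'\le1$ and $c=(\rho'-\rho)/6$. Put*

$$Z(\boldsymbol\sigma)=\sup_{\mathbf D\mathbf h=0}\big(\Gamma_{\boldsymbol\sigma}(\mathbf h)+c\|\mathbf h\|_1\big).$$

*If $\mathbb EG(\boldsymbol\sigma_{\lfloor\rho'K\rfloor})=o(K)$, then $\max_{s\le\rho K}\mathbb EZ(\boldsymbol\sigma_s)=o(K)$.*

**Proof of Lemma 9.** The expression being maximized vanishes at $\mathbf h=0$ and is at most $2K-\|\mathbf h\|_1/2$. Thus $0\le Z\le2K$, and we may restrict to $\|\mathbf h\|_1\le4K$.

Let $\mathbb E_r$ denote expectation over i.i.d. coordinates $\sigma_a$ that equal each of $\pm1$ with probability $r/2$ and are zero otherwise. Put $\rho_1=\rho+2c$ and $\rho_2=\rho+4c$. Neither $G$ nor $Z$ decreases when a zero of $\boldsymbol\sigma$ is replaced by a sign. Since the support size concentrates, $\mathbb E_{\rho_2}G=o(K)$, and it suffices to prove $\mathbb E_{\rho_1}Z=o(K)$.

*Step 1: separating the large entries.* Fix $Q\ge8$. Label each $\mathbf h$ by the set $J=\{a:|h_a|>Q\}$, the integers $(\lfloor h_a\rfloor)_{a\in J}$, and $m=\lfloor\|\mathbf h_{J^c}\|_1\rfloor$. Here $|J|\le q:=\lfloor4K/Q\rfloor$, and the absolute values of the integers sum to at most $5K$. For large $K$, the number of labels is therefore at most

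$$(4K+1)\,2^q\binom{5K+q}{q}\sum_{j\le q}\binom Kj\le\exp\Big(CK\frac{\log Q}Q\Big),$$

with $C$ an absolute constant.

Let $\mathcal A$ be the closure of a non-empty label class, and let $Z_{\mathcal A}$ be the supremum restricted to it. Changing one coordinate of $\boldsymbol\sigma$ changes $Z_{\mathcal A}$ by at most $2$. It is therefore sub-Gaussian with variance proxy $K$, and the maximal inequality [20] gives

$$\mathbb E_{\rho_1}Z\le\max_{\mathcal A}\mathbb E_{\rho_1}Z_{\mathcal A}+K\sqrt{2C(\log Q)/Q}. \tag{A.7}$$

Fix $\mathcal A$ and define

$$f(\boldsymbol\sigma)=\max_{\mathbf h\in\mathcal A}\sum_{a\notin J}\big(2(\sigma_ah_a)_+-|h_a|\big),\qquad\Phi(r)=\mathbb E_rf .$$

Each coordinate in $J$ contributes at most $2$ to $\Gamma_{\boldsymbol\sigma}(\mathbf h)+c\|\mathbf h\|_1$, so

$$Z_{\mathcal A}\le f+c(m+1)+2|J|. \tag{A.8}$$

*Step 2: increasing the density.* Let $\boldsymbol\sigma^{a,z}$ be $\boldsymbol\sigma$ with coordinate $a$ set to $z$. Differentiating the product measure, as in the Margulis–Russo formula, gives

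$$\Phi'(r)=\sum_a\mathbb E_r\Big[\tfrac12f(\boldsymbol\sigma^{a,1})+\tfrac12f(\boldsymbol\sigma^{a,-1})-f(\boldsymbol\sigma^{a,0})\Big].$$

Every bracket is non-negative, because $f(\boldsymbol\sigma^{a,\pm1})\ge f(\boldsymbol\sigma^{a,0})$.

Let $\mathbf h$ attain $f(\boldsymbol\sigma)$, and consider $a\notin J$ with $h_a\ne0$ and $\sigma_a\ne\mathrm{sign}(h_a)$. Then

$$f(\boldsymbol\sigma^{a,\mathrm{sign}(h_a)})\ge f(\boldsymbol\sigma)+2|h_a|\ge f(\boldsymbol\sigma^{a,0})+2|h_a|,$$

so the bracket at $a$ is at least $|h_a|$. The sum of $|h_a|$ over these coordinates equals $(\|\mathbf h_{J^c}\|_1-f(\boldsymbol\sigma))/2$. Consequently $\Phi'(r)\ge(m-\Phi(r))/2\ge(m-\Phi(\rho_2))/2$ on $[\rho_1,\rho_2]$. Integration yields

$$\Phi(\rho_1)+cm\le(1+c)\Phi(\rho_2). \tag{A.9}$$

*Step 3: cancelling the large entries.* Let $\mathbf h$ and $\mathbf h'$ attain $f(\boldsymbol\sigma)$ and $f(-\boldsymbol\sigma)$, and put $\mathbf v=(\mathbf h-\mathbf h')/2$. Then $\mathbf D\mathbf v=0$, $\|\mathbf v\|_\infty\le Q$, and $|v_a|\le1/2$ on $J$. Each summand of $\Lambda_{\boldsymbol\sigma}$ is concave, so

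$$Q\,G(\boldsymbol\sigma)\ge\Lambda_{\boldsymbol\sigma}(\mathbf v)\ge\tfrac12\big(f(\boldsymbol\sigma)+f(-\boldsymbol\sigma)-|J|\big).$$

By symmetry, $\Phi(\rho_2)\le Q\,\mathbb E_{\rho_2}G+|J|/2$. Combining this with (A.7)–(A.9),

$$\mathbb E_{\rho_1}Z\le2Q\,\mathbb E_{\rho_2}G+\frac{12K}Q+1+K\sqrt{2C(\log Q)/Q}.$$

Divide by $K$, let $K\to\infty$, and then let $Q\to\infty$. □

Every BP minimizer $\hat{\mathbf x}$ for $\mathbf D\boldsymbol\sigma$ satisfies

$$G(\boldsymbol\sigma)\le\|\boldsymbol\sigma\|_1-\|\hat{\mathbf x}\|_1\le\|\hat{\mathbf x}-\boldsymbol\sigma\|_1\le Z(\boldsymbol\sigma)/c,$$

where the last step uses $\Gamma_{\boldsymbol\sigma}(\boldsymbol\sigma-\hat{\mathbf x})\ge0$. Lemma 9 and the monotonicity of $G$ therefore show that

$$\mathbb EG(\boldsymbol\sigma_{\lfloor\rho K\rfloor})=o(K)\ \text{ for }\rho<\rho_{BP},\qquad\limsup_K\kappa(\lfloor\rho K\rfloor)>0\ \text{ for }\rho>\rho_{BP}. \tag{A.10}$$

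**Proof of Theorem 5(ii).** Let $s=\lfloor\rho K\rfloor$. By (A.10), $\kappa(s)\ge\kappa_0>0$ along a subsequence. Put $\epsilon_0=\kappa_0^3/2048$. By (5), assumption 2 of Theorem 3 holds for large $K$ with $n=n(\epsilon_0\sqrt\rho/2)=e^{o(K)}$. That theorem gives $\|\hat{\mathbf X}-\mathbf X\|_1\ge\kappa_0^2\epsilon_0sM/20$ with probability tending to one. □

**Proof of Theorem 5(i).** Write $\mathcal E(\mathbf U)=Tr(\mathbf U\mathbf L\mathbf U^T)=\sum_{i\to j}\|\mathbf u_i-\mathbf u_j\|_2^2$. All asymptotic statements below hold with probability tending to one, with $k$ fixed.

*Step 1: the true codes are smooth on the graph.* Put $q_{ij}=\sum_a(\mathbf x_i-\mathbf x_j)_a^2\|\mathbf d_a\|_2^2$, which is within a factor $b^2$ of $\|\mathbf x_i-\mathbf x_j\|_2^2$. Uniformly over $i\ne j$,

$$\|\mathbf e_i\|_2^2=\nu^2N+o(K),\qquad\langle\mathbf e_i,\mathbf e_j\rangle=o(K),\qquad\|\mathbf y_i-\mathbf y_j\|_2^2=q_{ij}+2\nu^2N+o(K). \tag{A.11}$$

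To verify this, condition on the permutation in $\boldsymbol\Pi$. Then $\|\mathbf D(\mathbf x_i-\mathbf x_j)\|_2^2$ is a quadratic form in independent signs. Its matrix $\mathbf B$ has trace $q_{ij}$, and satisfies $\|\mathbf B\|_2\le4R^2b^2$ and $\|\mathbf B\|_F^2\le K\|\mathbf B\|_2^2$. The Hanson–Wright inequality [22] bounds the probability of a deviation $u$ from the trace by $2\exp(-c_0\min\{u^2/\|\mathbf B\|_F^2,\,u/\|\mathbf B\|_2\})$, with $c_0$ absolute.

A deviation of any fixed multiple of $K$ thus has exponentially small probability. Gaussian and chi-square tails give the same conclusion for the terms involving noise. A union bound over $M^2=e^{o(K)}$ pairs proves (A.11). This constant shift of squared distances by high-dimensional noise is well known [23].

Fix $\xi>0$ and partition the codes into $n(\xi)$ cells of diameter at most $2\xi\sqrt K$. All but $k\,n(\xi)=o(M)$ codes lie in cells with more than $k$ members. For such a code $\mathbf x_i$, (A.11) shows that $i\to j$ implies $\|\mathbf x_i-\mathbf x_j\|_2^2\le4b^4\xi^2K+o(K)$. Every other edge contributes at most $4R^2K$. As $\xi$ is arbitrary,

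$$\mathcal E(\mathbf X)=o(KM). \tag{A.12}$$

*Step 2: the noise is nearly orthogonal to smooth matrices.* Let $A=(1+\nu^2)KM$. We claim that, for every $\mathbf F\in\mathbb R^{N\times M}$,

$$\langle\mathbf E,\mathbf F\rangle\le\sqrt{A/k}\,\Big(\sqrt{\mathcal E(\mathbf F)}+\|\mathbf F\|_F\Big). \tag{A.13}$$

Let $I_j=\{i:i\to j\}$, and let $\bar{\mathbf e}_j,\bar{\mathbf f}_j$ be averages over $I_j$, omitting empty sets. Each $i$ belongs to exactly $k$ of these sets, so

$$k\langle\mathbf E,\mathbf F\rangle=\sum_j\sum_{i\in I_j}\langle\mathbf e_i,\mathbf f_i-\bar{\mathbf f}_j\rangle+\sum_j|I_j|\langle\bar{\mathbf e}_j,\bar{\mathbf f}_j\rangle .$$

Since the mean minimizes squared deviations, $\sum_j\sum_{i\in I_j}\|\mathbf f_i-\bar{\mathbf f}_j\|_2^2\le\mathcal E(\mathbf F)$. Also, $\sum_j|I_j|\|\bar{\mathbf f}_j\|_2^2\le k\|\mathbf F\|_F^2$. From (A.11) we have $\|\mathbf E\|_F^2\le A$ and

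$$\sum_j|I_j|\|\bar{\mathbf e}_j\|_2^2\le\sum_j\big(\nu^2K+|I_j|\,o(K)\big)\le A.$$

Cauchy–Schwarz now gives (A.13). No independence between the graph and the noise was used.

*Step 3: the basic inequality.* Put $\mathbf H=\hat{\mathbf X}-\mathbf X$ and $\mathbf F=\mathbf D\mathbf H$. Optimality gives

$$\|\mathbf F\|_F^2+\mathcal E(\hat{\mathbf X})+\gamma(\|\hat{\mathbf X}\|_1-\|\mathbf X\|_1)\le2\langle\mathbf E,\mathbf F\rangle+\mathcal E(\mathbf X).$$

We have $\mathcal E(\mathbf F)\le2b^2(\mathcal E(\hat{\mathbf X})+\mathcal E(\mathbf X))$. Hence (A.13) and Young's inequality imply

$$2\langle\mathbf E,\mathbf F\rangle\le\mathcal E(\hat{\mathbf X})+\mathcal E(\mathbf X)+\tfrac12\|\mathbf F\|_F^2+4b^2A/k.$$

By (A.12) and the choice of $k$,

$$\tfrac12\|\mathbf F\|_F^2+\gamma(\|\hat{\mathbf X}\|_1-\|\mathbf X\|_1)\le\gamma^2KM. \tag{A.14}$$

*Step 4: the error in the codes.* By (A.10), Lemma 9 applies with $\rho'=(\rho+\rho_{BP})/2$, so that $c=(\rho_{BP}-\rho)/12$. If $\|\mathbf x\|_\infty\le R$, $\boldsymbol\sigma=\mathrm{sign}(\mathbf x)$ and $\mathbf D\mathbf h=0$, then

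$$\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1=\|\mathbf h\|_1-2\sum_a\min\{|x_a|,(-\sigma_ah_a)_+\}\ge-R\,\Gamma_{\boldsymbol\sigma}(-\mathbf h/R)\ge c\|\mathbf h\|_1-RZ(\boldsymbol\sigma).$$

Apply this to $\mathbf x_i$ and $\mathbf h=\mathbf h_i-\mathbf D^\dagger\mathbf f_i$, noting that $\|\mathbf D^\dagger\mathbf f_i\|_1\le b\sqrt K\|\mathbf f_i\|_2$. Lemma 9 and Markov's inequality give $\sum_iZ(\mathrm{sign}(\mathbf x_i))=o(KM)$. Summing over $i$,

$$\|\hat{\mathbf X}\|_1-\|\mathbf X\|_1\ge c\|\mathbf H\|_1-2b\sqrt{KM}\,\|\mathbf F\|_F-o(KM).$$

Substitute this into (A.14) and maximize over $\|\mathbf F\|_F$ to obtain

$$\gamma c\|\mathbf H\|_1\le(1+2b^2)\gamma^2KM+o(KM)\le4b^2\gamma^2KM,$$

which is (7). □

### A.3. The Gaussian case

We recall that for $m\ge m'$, the singular values of an $m\times m'$ standard Gaussian matrix lie in $[\sqrt m-\sqrt{m'}-u,\ \sqrt m+\sqrt{m'}+u]$, each bound failing with probability at most $e^{-u^2/2}$ [24].

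**Proof of Corollary 6.** The conditioning follows from this bound, chi-square tails for the atom norms, and the Borel–Cantelli lemma.

Fix $\rho\in(0,1)$ and a sign vector $\boldsymbol\sigma$ with $s=\lfloor\rho K\rfloor$ non-zeros. Let $\mathcal T$ be the set of unit vectors in the closed descent cone of the $\ell_1$ norm at $\boldsymbol\sigma$. Its Gaussian width $w=\mathbb E\max_{\mathbf h\in\mathcal T}\langle\mathbf g,\mathbf h\rangle$ satisfies $w^2/K\to\psi(\rho)$. If $\psi(\rho)<\delta$, BP recovers $\boldsymbol\sigma$ exactly except with exponentially small probability. Both facts are proved in [15].

Suppose $\psi(\rho)>\delta$, and let $\mathbf A=\sqrt N\,\mathbf D$. Gordon's min–max comparison inequality [25] gives

$$\mathbb E\min_{\|\boldsymbol\lambda\|_2=1}\max_{\mathbf h\in\mathcal T}\langle\mathbf A^T\boldsymbol\lambda,\mathbf h\rangle\ge w-\sqrt N .$$

By Gaussian concentration, except with exponentially small probability, this min–max is at least $c_1\sqrt N$ for a constant $c_1>0$, and $\|\mathbf A\boldsymbol\sigma\|_2\le2\sqrt{sN}$.

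Write the optimal value of BP as $(1-\chi)s$. By duality there is $\mathbf v=\mathbf A^T\boldsymbol\lambda$ with $\|\mathbf v\|_\infty\le1$ and $\langle\mathbf v,\boldsymbol\sigma\rangle=(1-\chi)s$. In particular, $\|\boldsymbol\lambda\|_2\ge\frac12(1-\chi)\sqrt{s/N}$.

Let $\mathbf v'$ equal $\boldsymbol\sigma$ on its support and $\mathbf v$ elsewhere. Then $\|\mathbf v-\mathbf v'\|_2^2\le2\chi s$. Since $\mathbf v'$ is a subgradient of the $\ell_1$ norm at $\boldsymbol\sigma$, we have $\langle\mathbf v',\mathbf h\rangle\le0$ on $\mathcal T$. Therefore

$$\sqrt{2\chi s}\ge\max_{\mathbf h\in\mathcal T}\langle\mathbf v,\mathbf h\rangle\ge c_1\sqrt N\|\boldsymbol\lambda\|_2\ge\tfrac12c_1(1-\chi)\sqrt s .$$

Thus $\chi$ is bounded below by a positive constant, and the BP error is at least $\chi s$.

Now average over $\boldsymbol\sigma$ and apply Markov's inequality and Borel–Cantelli, recalling that the BP error never exceeds $2s$. Almost surely, for every rational $\rho$, the ratio $e(\lfloor\rho K\rfloor)/K$ tends to zero if $\psi(\rho)<\delta$, and has a positive lower limit if $\psi(\rho)>\delta$.

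By Lemma 9, success at one density implies success at all smaller densities. Every subsequence therefore has threshold $\psi^{-1}(\delta)$. Applying (A.10) to each subsequence gives $\liminf_K\kappa(\lfloor\rho K\rfloor)>0$ above this threshold, as required. □

## Appendix B. Proof for the pursuit algorithm

**Proof of Theorem 7.** Fix one of the $M$ connected sets $I$, and let $\Omega$ be the union of its supports. We first show that

$$\mathrm{rank}(\mathbf X_{A,I})\ge\frac{|A|}{2t}\qquad\text{for every }A\subseteq\Omega. \tag{B.1}$$

Each atom is used by at most half of the signals in $I$, so some signal uses at most half of $A$. Starting from that signal, order $I$ so that every later vertex is adjacent to an earlier one. Each later vertex introduces at most $t$ new atoms. Hence at least $|A|/(2t)$ columns of $\mathbf X_{A,I}$ have a non-zero in a row where all earlier columns vanish. These columns are linearly independent, proving (B.1). Taking $A=\Omega$ gives $|\Omega|\le4t\eta\le N/16$.

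By the singular value bound in Section A.3, $\sigma_{\min}(\mathbf D_\Omega)\ge1/2$ except with probability $e^{-N/32}$. Assume this event, and consider an auxiliary run that may select only atoms of $\Omega$. This run depends only on $\mathbf D_\Omega$.

At a step with $B\ne\Omega$, put $A=\Omega\setminus B$, and let $\mathbf P$ be the projection in step 2 of the algorithm. Then $\sigma_{\min}(\mathbf P\mathbf D_A)\ge1/2$. The space $V$ is the range of $\mathbf P\mathbf D_A\mathbf X_{A,I}$, so its dimension is $r=\mathrm{rank}(\mathbf X_{A,I})\ge1$. Every unit vector $\mathbf z\in V$ satisfies $\|\mathbf D_A^T\mathbf z\|_2=\|(\mathbf P\mathbf D_A)^T\mathbf z\|_2\ge1/2$. Writing $\mathbf P_V$ for the projection onto $V$ and summing over an orthonormal basis of $V$,

$$\max_{a\in A}\|\mathbf P_V\mathbf d_a\|_2^2\ge\frac r{4|A|}. \tag{B.2}$$

Atoms in $B$ are orthogonal to $V$. The auxiliary run therefore adds a new atom at each step and ends with $B=\Omega$.

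For $a\notin\Omega$, the variable $N\|\mathbf P_V\mathbf d_a\|_2^2$ is, conditionally on $\mathbf D_\Omega$, chi-square with $r$ degrees of freedom. It exceeds $r+2\sqrt{r\ell}+2\ell\le2r+3\ell$ with probability at most $e^{-\ell}$ [26]. Take $\ell=\log(2K^3M)$. By (B.1) and (9),

$$\frac{4|A|(2r+3\ell)}r\le32t\eta+24t\ell<N.$$

Outside these exceptional events, every atom not in $\Omega$ thus scores strictly less than the bound in (B.2). With a common tie-breaking rule, the actual run coincides with the auxiliary one. Least squares on $\Omega$ then returns $\mathbf x_i$.

A union bound over all sets, steps and atoms gives a failure probability of at most $Me^{-N/32}+MK^2e^{-\ell}\le1/K$. □
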